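# A Short Proof of Exactness for Graph Learning via Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact graph learning looks for a graph whose separations agree best with a collection of conditional independence tests. Kook and Mogensen encode this problem as an integer program in the lengths of shortest connecting walks. They prove that its optimal solutions are globally optimal graphs, for (acyclic) directed (mixed) graphs and for chain graphs. Their proof uses a separate induction for each of five systems of minimal-length constraints. We give a short, self-contained proof of the full theorem by showing that the five systems are instances of one shortest-walk recursion. Its parameters are a directed mixed graph and the set of nodes at which colliders are allowed. Chain graphs become a special case when undirected edges are read as directed two-cycles.

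**Keywords:** causal discovery, graph learning, mixed-integer programming

## 1 Introduction

A graphical model describes conditional independence through separation in a graph (Lauritzen, 1996). In *graph learning*, one tries to recover the graph from data, often through tests of conditional independence. With finite samples the tests may contradict each other, so one asks for a graph that disagrees with them as little as possible. A method that is guaranteed to find such a graph is called *exact*.

Graph Learning via Integer Programming (GLIP) is an exact method due to Kook and Mogensen (2026a), cited below as KM. It covers directed graphs (DGs), directed mixed graphs (DMGs), their acyclic subclasses (DAGs and ADMGs), and chain graphs. This paper gives a simpler proof that it is exact.

### 1.1 Global optimality and minimal lengths

Fix $d\ge2$. Let $\mathbb G_d$ be one of the five classes on the node set $[d]=\{1,\dots,d\}$, and let $\mathbb C$ be any collection of subsets of $[d]$. The learning problem is

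$$
\min_{G\in\mathbb G_d}\ \sum_{C\in\mathbb C}\ \sum_{i,j\notin C,\ i\ne j} w_{ijC}\,\bigl|\mathbb 1_{ijCG}-f_{ijC}(p_{ijC})\bigr|. \tag{GL}
$$

Here $\mathbb 1_{ijCG}$ indicates that $i$ and $j$ are separated given $C$ in $G$. The weights $w_{ijC}$ and the transformed $p$-values $f_{ijC}(p_{ijC})$ are fixed numbers.

For each triple $(i,j,C)$, GLIP has an integer variable meant to hold the length of a shortest connecting walk. Its largest value stands for separation. These variables are defined in terms of each other, and the task is to show that they detect separation correctly. The kind of walk being measured depends on the encoding.

**Example 1 (One connection, three descriptions).** Take the DAG with edges $1\to3\leftarrow2$ and $3\to4$, and let $C=\{4\}$. Under $d$-separation, colliders may be ancestors of $C$, and the path $1\to3\leftarrow2$ connects $1$ and $2$. Under $d_c$-separation, colliders must belong to $C$, and the shortest connection is $1\to3\to4\leftarrow3\leftarrow2$. If the DAG is viewed as a chain graph, $1$ and $2$ are connected because they are adjacent in the moral graph.

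### 1.2 Related work

The closest work is KM, whose Theorem 4 is the result proved here. Their proof rests on five encoding theorems (Theorems 2, 3, 5, 6 and 7), each with its own induction and case analysis. It also uses a length bound and ten lemmas, three of which are further inductions. We know of no other proof.

Earlier exact methods use satisfiability, answer set programming, or one integer-programming variable per path (Hyttinen et al., 2013, 2014; Eberhardt et al., 2025). Kook and Mogensen (2026b) give a short exactness proof for a different program, which uses reachability and cuts and has no length variables. Mogensen and Kook (2026) develop a minimal-length encoding for $\mu$-separation. Neither of these exactness theorems concerns the programs studied here.

Several of our tools are known. Lemma 1 is the standard uniqueness argument for Bellman's (1958) equations, in the setting of the grammar problem of Knuth (1977) and Ramalingam and Reps (1996). Integer levels exclude circular derivations in the same way in logic programming (Janhunen, 2004; Liu et al., 2012). Deleting closed subwalks and inserting detours are the usual ways to pass between connecting walks and connecting paths; see Shachter (1998), Koster (2002) and Zhao (2024) for the walk-based criterion. The bound $2d-4$ in Lemma 4 is Theorem 1 of KM; see also Hyttinen et al. (2013). The rerouting in Lemma 5 is the classical moralization argument (Lauritzen et al., 1990; Richardson, 2003), which KM use as well. We prove everything that we use.

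### 1.3 Our contributions

We prove Theorem 4 of KM for all nine programs that it covers and for every $\mathbb C$ (Theorem 1). Two observations shorten the proof.

First, if the set of admissible colliders is a parameter, then a single recursion describes shortest connecting walks (Lemma 3). One rule for cutting a walk replaces the five case analyses. Second, the chain graph constraints are this same recursion in an auxiliary DMG (Section 3.3), so the decomposable paths of KM are not needed. Uniqueness of solutions is proved once, without reference to graphs (Lemma 1), and this replaces all eight inductions.

Section 2 states the programs, Section 3 presents the recursion, and Section 4 gives the theorem. A discussion follows in Section 5. The proofs are in Appendix A.

## 2 Integer-programming formulation

This section restates the programs of KM in compact notation.

### 2.1 Preliminaries

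Graphs have no loops. A *DMG* may have any subset of the edges $i\to j$, $j\to i$ and $i\leftrightarrow j$ between two nodes. A *DG* is a DMG without bidirected edges. *ADMGs* and *DAGs* are the DMGs and DGs without directed cycles. The edge $i\to j$ has a *tail* at $i$ and a *head* at $j$, and $i\leftrightarrow j$ has two heads. We write $i\mathrel{\ast\!\!\to}j$ for either.

A *walk* $\omega$ is an alternating sequence of nodes and edges joining them. Its length $|\omega|$ is its number of edges. A *path* is a walk without repeated nodes. An inner occurrence of a node on a walk is a *collider* if both neighbouring edges have a head there, and a *noncollider* otherwise.

A *hybrid graph* has at most one edge between two nodes, and that edge is directed or undirected. Its *chain components* are the connected components formed by the undirected edges. A node $a$ is a *parent* of a component $\tau$ if $a\to t$ for some $t\in\tau$.

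In any graph, a path is *descending* if each edge is undirected or is a directed edge pointing forward. We write $\operatorname{an}(S)$ for the set of nodes with a descending path, possibly of length zero, to a node of $S$. A *chain graph* is a hybrid graph without partially directed cycles, that is, without an edge $a\to b$ such that $b\in\operatorname{an}(a)$.

**Definition 1 (Separation).** Let $i,j\notin C$ be distinct.

- In a DMG, $i$ and $j$ are *connected given $C$* if some path between them has all its colliders in $\operatorname{an}(C)$ and no noncollider in $C$.
- In a chain graph, put $W=\operatorname{an}(\{i,j\}\cup C)$. The *moral graph on $W$* joins two nodes of $W$ if they are adjacent or are parents of a common chain component $\tau\subseteq W$. The nodes $i$ and $j$ are *connected given $C$* if some path between them in this graph avoids $C$ (Frydenberg, 1990).

Otherwise, $i$ and $j$ are *separated given $C$*.

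### 2.2 Variables

A vector $\mathbf x$ of binary *edge variables* $x_{ij}$ and $x^{\leftrightarrow}_{ij}=x^{\leftrightarrow}_{ji}$ specifies the edges $i\to j$ and $i\leftrightarrow j$ of a graph $G_{\mathbf x}$. For DGs, DAGs and chain graphs, $x^\leftrightarrow=0$. In the chain graph program, $x_{ij}=x_{ji}=1$ stands for an undirected edge, so that $G_{\mathbf x}$ is a hybrid graph. We put $x^*_{ij}=\max(x_{ij},x^\leftrightarrow_{ij})$.

A *length variable* $l$ takes values in $\{1,\dots,N\}$, and we call $N$ its *cap*. The main length variables are $l^C_{ij}=l^C_{ji}$, for $C\in\mathbb C$ and distinct $i,j\notin C$. In the $d_c$- and $m_c$-encodings of Table 1, their cap is $\max(d,2d-3)$. Every other cap is $d$.

The *indicator* of $l$ is a binary variable $z$, written with the same indices and superscripts. It is subject to $z\le N-l\le(N-1)z$, which says that $z=1$ if and only if $l<N$.

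### 2.3 Constraints

Let $s$ be a sum of constants and length variables, and let $s_0$ be its value when these variables equal $1$. For binary *guards* $g_1,\dots,g_q$, define the *term*

$$
\langle s\mid g_1,\dots,g_q\rangle=s+(N-s_0)\sum_{t=1}^q(1-g_t),
$$

where $N$ is the cap of the variable on the left of the constraint. This formula gives exactly the coefficients used in KM. Node indices within a term are distinct unless stated otherwise.

#### 2.3.1 Auxiliary constraints

The variables $l^{\leftrightarrow,C}_{ij}$ and $l^-_{ij}$ below are symmetric in $i$ and $j$.

$$
\begin{aligned}
&\text{(N1)}& l^{\to}_{ij}&=\min_k\{\langle1\mid x_{ij}\rangle,\ \langle1+l^\to_{ik}\mid x_{kj}\rangle\},\\
&\text{(O1)}& l^{\leftrightarrow,C}_{ij}&=\min_{k\in C}\{d,\ \langle1\mid x^\leftrightarrow_{ij}\rangle,\ \langle1+l^{\leftrightarrow,C}_{ik}\mid x^\leftrightarrow_{kj}\rangle\},&& i<j,\ \ i,j\in C,\\
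&\text{(W1)}& l^-_{ij}&=\min_k\{d,\ \langle1\mid x_{ij},x_{ji}\rangle,\ \langle1+l^-_{ik}\mid x_{kj},x_{jk}\rangle\},&& i<j,\\
&\text{(G1)}& l^{\to,C}_{ij}&=\min_{k\in C}\{\langle1\mid x^*_{ij}\rangle,\ \langle1+l^{\leftrightarrow,C}_{kj}\mid x^*_{ik}\rangle\},&& i\notin C,\ j\in C,\\
&\text{(R)}& \alpha^C_i&=\max_{k\in C}\{0,\ z^\to_{ik}\}\ \text{ if } i\notin C,\qquad \alpha^C_i=1\ \text{ if } i\in C,\\
&\text{(Z1)}& r_{ij}&=\max_k\{0,\ x_{ij}-x_{ji},\ x_{ik}-x_{ki}+z^-_{kj}-1\}.
\end{aligned}
$$

#### 2.3.2 Acyclicity

Two constraints, imposed for all $i\ne j$, restrict the class of graphs:

$$
\text{(AC)}\quad z^\to_{ij}+z^\to_{ji}\le1,\qquad\qquad
\text{(CH)}\quad |l^\to_{ij}-l^\to_{ji}|\le(d-1)(2-z^\to_{ij}-z^\to_{ji}).
$$

#### 2.3.3 Minimal-length constraints

For $C\in\mathbb C$ and $i<j$ outside $C$, the variable $l^C_{ij}$ must equal the minimum of the terms that Table 1 selects from the following list.

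$$
\begin{aligned}
&\text{(T1)}&&\langle1\mid x^*_{ij}\rangle,\quad\langle1\mid x^*_{ji}\rangle,\\
&\text{(T2)}&&\langle l^C_{ik}+1\mid x_{kj}\rangle,\quad\langle1+l^C_{kj}\mid x_{ki}\rangle,&&k\notin C,\\
&\text{(T3)}&&\langle l^C_{ik}+l^C_{kj}\mid\alpha^C_k\rangle,&&k\notin C,\\
&\text{(T4)}&&\langle2\mid x_{ik},x_{jk}\rangle,&&k\in C,\\
&\text{(T5)}&&l^{\to,C}_{ik}+l^{\to,C}_{jk},&&k\in C,\\
&\text{(T6)}&&\langle1\mid r_{ik},r_{jk},\alpha^C_k\rangle,&&k\in C,\\
&\text{(T7)}&&\langle l^C_{ia}+2+l^{\leftrightarrow,C}_{kk'}+l^C_{bj}\mid g_{ak},\,z^{\leftrightarrow,C}_{kk'},\,g_{bk'}\rangle,&&k,k'\in C.
\end{aligned}
$$

In (T7), $a\notin C\cup\{j\}$ and $b\notin C\cup\{i\}$, and we allow $a=i$, $b=j$, $a=b$ and $k=k'$. A length or guard with two equal indices is omitted. The guard $g_{vk}$ is $x^*_{vk}$ if $v\in\{i,j\}$, and $x_{vk}$ otherwise.

| Class | Encoding | Terms | Other constraints | Name in KM |
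|---|---|---|---|---|
| DG | $d$ | T1–T4 | N1, R | M1 |
| DMG | $m$ | T1–T3, T5 | N1, R, O1, G1 | P1 |
| DG | $d_c$ | T1, T2, T7 with $k=k'$ | none | M1ᶜ |
| DMG | $m_c$ | T1, T2, T7 | O1 | P1ᶜ |
| Chain graph | $c$ | T1–T3, T6 | N1, R, W1, Z1, CH | Q1 |

*Table 1: Adding (N1) and (AC) to the first four rows gives the programs for DAGs and ADMGs, and hence all nine rows of Table 2 in KM. Each program contains the indicators $z^C_{ij}$ and the other indicators that its constraints use.*

For comparison, KM work with the complements $1-z^\to_{ij}$ and $1-\alpha^C_i$, reuse the symbol for $x^*_{ij}$ to denote $r_{ij}$, and name each term as a $u$-variable. The family (T7) collects their (L3ᶜ)–(L5ᶜ) and (K3aᶜ)–(K5bᶜ). In (K4cᶜ), (K4dᶜ) and (K5bᶜ), the letter $k$ is printed twice without a subscript, and we read these as $k_1$ and $k_2$.

## 3 Minimal-length encodings as one recursion

We first remove the guards and solve the auxiliary constraints (Section 3.1). We then state the recursion (Section 3.2) and choose its parameters for each class of graphs (Section 3.3).

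### 3.1 Capped recursions

Every term has $s_0\le N$. Indeed, $s_0\le2\le d$, except in terms (T7) involving at least four nodes, where $s_0\le5\le2d-3$. A term therefore equals $s$ if all its guards are $1$, in which case we call $s$ *active*, and it is at least $N$ otherwise. Every minimum also contains the constant $N$ or a term $\langle1\mid g\rangle\le N$. Once the guards are fixed, each length constraint thus reads

$$
l=\min(N,\ \text{active sums}). \tag{1}
$$

**Lemma 1.** *Let $l_1,\dots,l_n$ be unknowns in $\{1,\dots,N\}$. For each $t$, let $S_t$ be a set of nonempty sums of positive integers and unknowns, none of which is just a single unknown. Suppose that $\delta\in\{1,2,\dots,\infty\}^n$ satisfies $\delta_t=\min_{s\in S_t}s(\delta)$ for all $t$, where $\min\emptyset=\infty$. Then the system*

$$
l_t=\min\bigl(N,\ \min_{s\in S_t}s(l)\bigr),\qquad t=1,\dots,n,
$$

*has the unique solution $l_t=\min(N,\delta_t)$.*

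**Lemma 2.** *For every $\mathbf x$, the auxiliary constraints have a unique solution, and it has the following properties.*

1. *The variables $l^\to_{ij}$, $l^{\leftrightarrow,C}_{ij}$ and $l^-_{ij}$ are the least lengths of a descending path, a bidirected path within $C$, and an undirected path from $i$ to $j$, respectively. The variable $l^{\to,C}_{ij}$ is the least length of a path $i\mathrel{\ast\!\!\to}k\leftrightarrow\cdots\leftrightarrow j$, possibly with $k=j$, whose nodes other than $i$ lie in $C$. Each variable equals $d$ exactly when there is no such path.*
2. *We have $\alpha^C_i=1$ if and only if $i\in\operatorname{an}(C)$. We have $r_{ij}=1$ if and only if $i$ is a parent of the chain component of $j$.*
3. *A DMG satisfies (AC) if and only if it is acyclic. A hybrid graph satisfies (CH) if and only if it is a chain graph.*

### 3.2 Open walks

Let $H$ be any DMG on $[d]$, and let $C\subseteq A\subseteq[d]$. We call $A$ *ancestral* if $a\to b$ in $H$ and $b\in A$ imply $a\in A$.

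**Definition 2 (Open walk).** A walk in $H$ is *open* if its colliders lie in $A$ and its endpoints and noncolliders lie outside $C$. For $i,j\notin C$, let $\delta_{ij}$ be the least length of an open walk between $i$ and $j$, or $\infty$ if there is none. In particular, $\delta_{ii}=0$.

A subwalk of an open walk is open whenever its endpoints lie outside $C$. Hence a shortest open walk between $i$ and $j$ visits each of them only once.

**Definition 3 (Link).** A *link* from $a$ to $b$ is an open walk of positive length whose inner nodes all lie in $C$. Equivalently, $a,b\notin C$ and the walk is a single edge or a *bridge*

$$
a\mathrel{\ast\!\!\to}k\leftrightarrow\cdots\leftrightarrow k'\mathrel{\leftarrow\!\!\ast}b
$$

with one or more inner nodes, all in $C$. The link *fits* the pair $(i,j)$ if both of the following hold:

- $a=i$, or $a\notin\{i,j\}$ and the link begins with a tail;
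- $b=j$, or $b\notin\{i,j\}$ and the link ends with a tail.

The inner part of a bridge is what KM call a collider segment.

**Lemma 3 (Recursion).** *For distinct $i,j\notin C$, the number $\delta_{ij}$ is the minimum of the sums*

$$
\delta_{ik}+\delta_{kj},\qquad k\in A\setminus(C\cup\{i,j\}), \tag{2}
$$

$$
\delta_{ia}+|\lambda|+\delta_{bj},\qquad\lambda\text{ a link from $a$ to $b$ that fits }(i,j). \tag{3}
$$

*If $A$ is ancestral, bridges with $(a,b)\ne(i,j)$ may be omitted from (3).*

**Lemma 4 (Length).** *A shortest open walk between two distinct nodes has fewer than $\max(d,2d-3)$ edges. If $A$ is ancestral, it is a path, and so has fewer than $d$ edges.*

### 3.3 Directed mixed graphs and chain graphs

For a graph $G=G_{\mathbf x}\in\mathbb G_d$ and a set $C$, we choose $H$ and $A$ according to the encoding.

| Encoding | $H$ | $A$ |
|---|---|---|
| $d$, $m$ | $G$ | $\operatorname{an}(C)$ |
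| $d_c$, $m_c$ | $G$ | $C$ |
| $c$ | $G^C$ | $\operatorname{an}(C)$ |

*Table 2: Parameters of the recursion. The set $\operatorname{an}(C)$ is always computed in $G$.*

For a chain graph $G$, the DMG $G^C$ is defined as follows. The nodes of $C$ are isolated. For distinct $a,b\notin C$, it has

- the edge $a\to b$ if $x_{ab}=1$, so that undirected edges become two-cycles;
- the edge $a\leftrightarrow b$ if $a$ and $b$ are parents of a common chain component that meets $C$.

In the first and last rows of Table 2, $A$ is ancestral in $H$.

**Lemma 5 (Separation).** *In each row of Table 2, distinct nodes $i,j\notin C$ are connected given $C$ in $G$ if and only if $\delta_{ij}<\infty$.*

**Example 2.** In Example 1, the first and last rows of Table 2 give $\delta_{12}=2$, attained by (2) with $k=3$. The middle row gives $\delta_{12}=4$, attained by (3) with the bridge $3\to4\leftarrow3$.

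## 4 Optimization and learning output

The integer program is

$$
\min\ \sum_{C\in\mathbb C}\ \sum_{i,j\notin C,\ i\ne j}w_{ijC}\,\bigl|1-z^C_{ij}-f_{ijC}(p_{ijC})\bigr|\quad\text{subject to the constraints in Table 1.} \tag{IP}
$$

Its minima, maxima and absolute values can be linearized with extra variables. As in KM, the argument uses the form before linearization. An exact linearization changes neither the feasible nor the optimal values of the variables above.

**Theorem 1.** *Let $\mathbb G_d$ be the class of DAGs, DGs, ADMGs, DMGs or chain graphs on $[d]$. Consider (IP) with any of the encodings for this class and any collection $\mathbb C$.*

1. *An edge vector $\mathbf x$ extends to a feasible point if and only if $G_{\mathbf x}\in\mathbb G_d$.*
2. *The extension is unique. With $\delta$ defined for each $C$ by Table 2, it satisfies $l^C_{ij}=\min(N,\delta_{ij})$ and $1-z^C_{ij}=\mathbb 1_{ijCG_{\mathbf x}}$.*
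3. *If $\hat{\mathbf x}$ is the edge vector of an optimal solution of (IP), then $G_{\hat{\mathbf x}}$ is a global minimizer of (GL).*

Part 3 is Theorem 4 of KM. Since $\mathbb C$ is arbitrary, it covers the learning of both Markov and weak equivalence classes.

## 5 Discussion

For directed (mixed) graphs, part 2 of Theorem 1 and Lemma 4 identify $l^C_{ij}$ with the $d$-, $m$-, $d_c$- or $m_c$-distance. The proof therefore also recovers Theorems 2, 3, 6 and 7 of KM.

For chain graphs, Theorem 5(ii) of KM identifies $l^C_{ij}$ with the length of a shortest decomposable path in the moral graph. Their constraint (I3), our (T6), is printed with the restriction $k\in C$, and under this restriction the two numbers can differ. In Example 1, the nodes $1$ and $2$ are adjacent in the moral graph, whereas $l^C_{12}=2$. Theorem 1 shows that global optimality holds for the constraint as printed.

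The proof also covers the variant of (T6) in which $k$ ranges over all nodes other than $i$ and $j$. In that case, let every chain component inside $\operatorname{an}(C)$ contribute bidirected edges to $G^C$. The proof of Lemma 5 uses only that contributing components lie in $\operatorname{an}(C)$ and that all components meeting $C$ contribute.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Capping the summands of $s$ at $N$ does not change $\min(N,s)$. Hence $\min(N,\delta)$ is a solution.

Suppose that $l$ and $l'$ are solutions with $l_t<l'_t$ for some $t$. Choose such a $t$ with $l_t$ least. Since $l_t<N$, we have $l_t=s(l)$ for some $s\in S_t$. Every unknown $l_u$ in $s$ satisfies $l_u<l_t$, so $l'_u\le l_u$ by the choice of $t$. Thus $l'_t\le s(l')\le s(l)=l_t$, a contradiction. ∎

### A.2 Proof of Lemma 2

A shortest path from $i$ to $j$ is a single edge, or a shortest path to some $k\ne i,j$ followed by an edge. By (1), the constraints (N1), (O1) and (W1) are this recursion, capped at $d$, for the three kinds of path. Lemma 1 gives their unique solutions. Constraint (G1) then minimizes directly over the first edge of the path. Paths have fewer than $d$ edges, which proves part 1. The indicators therefore record the existence of these paths, and part 2 follows from (R) and (Z1).

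Constraint (AC) says that no two distinct nodes have directed paths to each other, which is acyclicity. Constraint (CH) says that $l^\to_{ij}=l^\to_{ji}$ whenever both are less than $d$. An edge $a\to b$ with $b\in\operatorname{an}(a)$ violates this, since $l^\to_{ab}=1<l^\to_{ba}<d$. If there is no such edge, then every descending path from $i$ to a node $j\in\operatorname{an}(i)$ is undirected. It can therefore be reversed, and (CH) holds. ∎

### A.3 Proof of Lemma 3

Each finite sum in (2) or (3) is the length of a concatenation of open walks. Every junction lies outside $C$, and it either lies in $A$ or carries a tail. The concatenation is therefore open, so every sum is at least $\delta_{ij}$.

Conversely, suppose that $\delta_{ij}<\infty$ and let $\omega$ be a shortest open walk from $i$ to $j$. Its inner nodes differ from $i$ and $j$. If one of them lies in $A\setminus C$, cutting there gives a sum (2) that is at most $|\omega|$.

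Otherwise, cut $\omega$ into links at all its inner nodes outside $C$. These nodes lie outside $A$, so they are noncolliders. Let $\lambda$, from $a$ to $b$, be *the first link that ends with a tail or at $j$*. If a link precedes $\lambda$, that link ends with a head at the noncollider $a$, so $\lambda$ begins with a tail. Hence $\lambda$ fits $(i,j)$, and its sum (3) is at most $|\omega|$.

Finally, if this $\lambda$ is a bridge with $(a,b)\ne(i,j)$, then one of the cut nodes has a directed edge into $C\subseteq A$. The cut nodes lie outside $A$, so this cannot happen when $A$ is ancestral. ∎

### A.4 Proof of Lemma 4

Let $\omega$ be a shortest open walk from $i$ to $j$, and suppose that it is not a path. Take any two occurrences of a node $v$, necessarily inner ones, and delete the part between them. The shorter walk is not open, and only the merged occurrence of $v$ can be the cause.

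If this occurrence were a noncollider, it would inherit a tail from one of the two original occurrences. Then $v\notin C$, and the shorter walk would be open. So it is a collider, and $v\notin A$. Neither original occurrence can then be a collider, and $\omega$ has the form

$$
i\ \cdots\mathrel{\ast\!\!\to}v\to\cdots\leftarrow v\mathrel{\leftarrow\!\!\ast}\cdots\ j. \tag{4}
$$

Following the directed edges from the first $v$, we reach a collider $w$, and $w\in A$. If $A$ is ancestral, this gives $v\in A$, a contradiction.

For general $A$, (4) shows that $\omega$ leaves the earlier of any two occurrences of a node through a tail and the later through a head. Hence no node occurs three times. Repeated nodes lie outside $A$, so $w$ occurs only once, as do $i$ and $j$. Thus $\omega$ has at most $2d-3$ node occurrences and at most $2d-4$ edges. ∎

### A.5 Proof of Lemma 5

*Directed mixed graphs.* For $A=\operatorname{an}(C)$, connection means that there is an open path. By Lemma 4, this is equivalent to the existence of an open walk. A walk that is open for $A=C$ is also open for $A=\operatorname{an}(C)$. For the converse, replace each collider $v\notin C$ by the detour $v\to\cdots\to c\leftarrow\cdots\leftarrow v$ along a shortest directed path from $v$ to $C$.

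*Chain graphs.* Put $W=\operatorname{an}(\{i,j\}\cup C)$. An open walk from $i$ to $j$ in $H=G^C$ avoids $C$. From any of its nodes, following directed edges along the walk leads to a collider or an endpoint, so the walk lies in $W$. Its bidirected edges come from components inside $\operatorname{an}(C)\subseteq W$. Consecutive nodes are therefore adjacent in the moral graph on $W$, so $i$ and $j$ are connected given $C$.

Conversely, take a path from $i$ to $j$ in the moral graph that avoids $C$. If two consecutive nodes are not adjacent in $H$, they are parents of a component $\tau\subseteq W$ disjoint from $C$, and we join them through $\tau$. This gives a walk $\omega$ in $H$ within $W\setminus C$. Each of its nodes outside $A=\operatorname{an}(C)$ has a descending path in $G$ to $i$ or $j$. That path avoids $C$, so it gives a directed path in $H$.

Let $p$ be the last node on $\omega$ with a directed path in $H$ to $i$. Let $q$ be the first node from $p$ onwards with a directed path in $H$ to $j$. Both exist because paths of length zero are allowed. All nodes strictly between $p$ and $q$ lie in $A$. Now concatenate $i\leftarrow\cdots\leftarrow p$, the part of $\omega$ from $p$ to $q$, and $q\to\cdots\to j$. This walk avoids $C$ and can have colliders only strictly between $p$ and $q$, so it is open. ∎

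### A.6 Proof of Theorem 1

By Lemma 2, $\mathbf x$ determines the auxiliary variables, and the acyclicity constraints of the program hold exactly when $G_{\mathbf x}\in\mathbb G_d$. Assume that they hold. Fix $C\in\mathbb C$ and take $H$ and $A$ from Table 2. We check that the minimal-length constraints, written in the form (1), are the recursion of Lemma 3 capped at $N$, with $l^C$ in place of $\delta$.

- **Sums (2).** For $A=\operatorname{an}(C)$, these are the active sums of (T3). For $A=C$, there are none.
- **Single edges in (3).** No edge has two tails. A fitting edge therefore joins $i$ and $j$, or is $k\to j$ or $i\leftarrow k$ with $k\notin C\cup\{i,j\}$. These give the active sums of (T1) and (T2), together with (T6) for the bidirected edges of $G^C$.
- **Bridges in (3), for $d_c$ and $m_c$.** For given $a,k,k',b$, a fitting bridge exists exactly when the guards of (T7) equal $1$. The shortest has length $2+l^{\leftrightarrow,C}_{kk'}$, or $2$ if $k=k'$. In a DG, only $k=k'$ occurs.
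- **Bridges in (3), for $d$, $m$ and $c$.** Here $A$ is ancestral, so only bridges from $i$ to $j$ are needed. The graph $G^C$ has none. In a DG, they are the walks $i\to k\leftarrow j$ of (T4). In a DMG, they consist of two walks $i\mathrel{\ast\!\!\to}\cdots\leftrightarrow k$ and $j\mathrel{\ast\!\!\to}\cdots\leftrightarrow k$ through $C$ that meet at some $k\in C$. By Lemma 2, their least length and the minimum of (T5) agree after capping at $d$.

Lemmas 1 and 3 now show that the constraints have the unique solution $l^C_{ij}=\min(N,\delta_{ij})$. By Lemma 4, every finite $\delta_{ij}$ is less than $N$. Together with Lemma 5, this gives

$$
z^C_{ij}=1\iff\delta_{ij}<\infty\iff i\text{ and }j\text{ are connected given }C\text{ in }G_{\mathbf x}.
$$

The systems for different sets $C$ share no unknowns, so parts 1 and 2 follow. The feasible points of (IP) thus correspond one-to-one to the graphs in $\mathbb G_d$, and the objectives of (IP) and (GL) agree under this correspondence. This proves part 3. ∎
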